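# Washed Watermarks Can Grow Back: A Sharp Context-Window Threshold for Linear Ensembles of LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

At any fixed context, averaging $N$ independently watermarked language models cancels their watermarks. An ensemble, however, writes its own contexts, and these depend on the keys. We ask whether the watermarks stay cancelled, and we determine how much can return. For unbiased perturbations of relative size $\xi$, cancellation always lasts for order $N^2/\xi^2$ tokens, and this order is optimal. When watermarks read only the position and the last $h$ tokens of a finite-order model, there is a phase transition at $h=N/\xi^2$. Below it, the residual is $O(1/\sqrt N)$ forever. Above it, independent one-bit keys can align through the text, and we give the exact limiting fraction of the watermark that they can restore. A detector holding all the keys then needs an excerpt of length independent of $N$, against $\Omega(N)$ below the threshold. The constructions match the limits exactly when the next-token mass can be split in half, and up to constants whenever no token is nearly certain.

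## 1 Introduction

Watermarks attribute machine-generated text by letting a secret key perturb each next-token distribution (Kirchenbauer et al., 2023). A user with access to several providers can average these distributions before sampling. Wu et al. (2026) call this attack WASH. They prove that bounded, independent, zero-mean perturbations cancel at rate $1/\sqrt N$, up to a second-order term. They also observe that a shared watermark survives, and conclude that providers must coordinate their keys.

However, their theorem fixes the context before the keys are drawn. During generation, each token carries a little information about every key, and every provider reads that token at the next step. Independent keys are therefore dependent given the text. **Does a washed watermark stay washed along the text that the ensemble writes?**

Our main idea is to treat the text as a shared, noisy memory. Aligning $N$ independent perturbations requires order $N$ nats about the keys to be present in the context. The better the perturbations are aligned, the more information each new token can store. Alignment can sustain itself when the window stores as much as the alignment requires. This balance leads to three contributions.

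1. We prove a washing guarantee for generated contexts, valid for every base model. The residual can become constant after order $N^2/\xi^2$ tokens and no sooner. For weak watermarks we obtain the exact growth curve.
2. We locate the critical window length $N/\xi^2$ and compute the largest limiting residual at every window length proportional to $N$. This is our main result.
3. We show that the restored signal supports a keyed test whose false-positive guarantee holds for every fixed text. The required excerpt length drops from $\Omega(N)$ to $O(1)$ across the threshold.

## 2 Methodology

Let $\mathcal V$ be a finite vocabulary. The prompt is fixed, and a context $x$ is the text generated so far. Logarithms are natural and $\operatorname{sgn}0=0$.

### 2.1 Problem Formulation

Let $p^*(\cdot|x)$ be the consensus distribution, with full support, and let $0<\xi<1$. Provider $i$ holds a key $K_i$ and outputs the distribution
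$$p_i(v|x)=p^*(v|x)\,\bigl(1+\xi u_i(v,x)\bigr),$$
where the function $u_i$ is determined by $K_i$.

**Assumption 2.1 (Unbiased Scheme).** Every scheme in this paper has the following properties.

**(a) Bounded Magnitude:** $|u_i(v,x)|\le1$.

**(b) Independence:** the keys $K=(K_1,\dots,K_N)$ are independent.

**(c) Zero Mean:** $\mathbb E\,u_i(v,x)=0$ for every fixed $v$ and $x$.

Condition (c) is the usual single-token unbiasedness (Hu et al., 2024). It removes the second-order term of Wu et al., so any residual that persists for large $N$ comes from the choice of context. Appendix D treats their logit formulation.

The ensemble samples $X_t\sim\bar p_N(\cdot|X_{<t})$, where $\bar p_N=\frac1N\sum_ip_i$.

**Definition 2.2 (Residual).** The residual at position $t$ is
$$M_t=\max_{v}\Bigl|\frac1N\sum_{i=1}^Nu_i(v,X_{<t})\Bigr|\in[0,1].$$

Thus $\|\bar p_N-p^*\|_1\le\xi M_t$ at the generated context. The value $M_t=1$ is what a shared key at full strength would give.

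**Definition 2.3 (Order, Window and Balance).** The model has *order* $r$ if $p^*(\cdot|x)$ depends on $x$ only through its length and last $r$ tokens. A scheme has *window* $h\ge r$ if each $p_i(\cdot|x)$ depends on $x$ only through its length and last $h$ tokens. The model is *balanced* if each context has a split $g_x:\mathcal V\to\{\pm1\}$ with $\sum_vp^*(v|x)g_x(v)=0$. We choose $g_x$ as a function of $p^*(\cdot|x)$.

Only our constructions use balance, and Appendix D relaxes it. They are all *sign schemes*. Each key is a uniform sign $s_i$, a public deterministic rule gives a vector $a(x)\in\{-1,0,1\}^N$, and
$$u_i(v,x)=s_i\,a_i(x)\,g_x(v).$$
Assumption 2.1 holds for every rule $a$. Writing $Y_t=g_{X_{<t}}(X_t)$, we have
$$\mathbb E[Y_t\mid s,X_{<t}]=\frac{\xi}{N}\langle s,a(X_{<t})\rangle,\qquad M_t=\frac1N|\langle s,a(X_{<t})\rangle|.\tag{1}$$
A sign scheme is also the logit perturbation $\delta_i=\operatorname{artanh}(\xi)\,u_i$. For $\xi\le\tanh1$, it therefore satisfies Assumption 2.2 of Wu et al. as well.

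### 2.2 How Long Washing Lasts

Let $\operatorname{Maj}_t(\epsilon)=\mathbb E\operatorname{sgn}(B_1+\dots+B_t)$, where the $B_k$ are independent signs of mean $\min(\epsilon,1)$.

**Theorem 2.4 (Regrowth in Time).** *Let $t\ge1$.*

*(i) For every model and every scheme,*
$$\mathbb E M_{t+1}\le\operatorname{Maj}_t\Bigl(\frac{\xi}{(1-\xi)N}\Bigr)+2\sqrt{\frac{\log(2|\mathcal V|)}{N}}.$$

*(ii) For every balanced model, some sign scheme has $\mathbb EM_{t'}\ge\operatorname{Maj}_t(\xi/N)$ for all $t'>t$.*

Take $t\sim\tau N^2/\xi^2$ and let $N\to\infty$. By the central limit theorem, the largest expected residual lies asymptotically between
$$\operatorname{erf}\bigl(\sqrt{\tau/2}\bigr)\quad\text{and}\quad\operatorname{erf}\bigl(\sqrt{\tau/2}\,/(1-\xi)\bigr).$$
The two curves coincide as $\xi\to0$.

*Proof Sketch.* If provider $i$ switches its watermark off, the text becomes independent of $K_i$. Switching it back on reveals at most as much per token as a coin with bias about $\xi/N$. Conversely, public spreading codes give all providers such a coin simultaneously. Each provider then multiplies its sign by the public estimate of that sign. Appendix C gives the full proof. ∎

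### 2.3 A Sharp Threshold in the Window Length

The scheme just described rereads order $N^2/\xi^2$ tokens. A much shorter window suffices. Define
$$\psi(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m),$$
$$m^*(\alpha,\xi)=\max\{m\in[0,1]:\ \psi(m)\le\alpha\,\psi(\xi m)\}.$$
Step 1 of Appendix A shows that $m^*=0$ exactly when $\alpha\xi^2\le1$. Also, $m^*=1$ exactly when $\alpha\ge\log2/\psi(\xi)$.

**Theorem 2.5 (Window Threshold).** *Fix $\xi$, $\mathcal V$ and a model of order $r$.*

*(i) Suppose $\beta=h\xi^2/N<1$, and put $C=(r+1)\log(2|\mathcal V|)+\log\frac2{1-\beta}$. Every scheme with window $h$ satisfies*
$$\sup_t\mathbb EM_t^2\le\frac{4C}{(1-\beta)N}.$$

*Now fix $\alpha>0$ and let $h=\lfloor\alpha N\rfloor$.*

*(ii) As $N\to\infty$, uniformly over schemes with window $h$,*
$$\sup_t\mathbb EM_t\le m^*(\alpha,\xi)+o(1).$$

*(iii) Suppose the model is balanced and $0<m<m^*(\alpha,\xi)$. There are constants $A,c>0$ such that, for all large $N$, some sign scheme with window $h$ satisfies*
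$$\mathbb P\bigl(M_t\ge m\ \text{ for all }N^A\le t\le e^{cN}\bigr)\ge1-2/N.$$

Restarting the last scheme every $\lfloor e^{cN}\rfloor$ tokens shows that, on balanced models, $m^*$ is also the limit of the best long-run average residual.

*Proof Sketch.* The two sides of the inequality defining $m^*$ are an information cost and a storage capacity.

*Bounding the Residual.* At a fixed context, a residual $m$ has probability at most about $e^{-N\psi(m)}$. Making it typical requires $N\psi(m)$ nats about the keys. A window written at residual $m$ holds at most about $h\psi(\xi m)$ nats.

*Attaining the Bound.* The providers keep a lossy description of $s$ in the window. They use it to align their perturbations, and use the aligned signal to rewrite it before it leaves the window. The difficulty is starting, since an unaligned window holds only $O(1)$ nats. We try polynomially many descriptions of logarithmic length. One of them aligns the providers well enough to store itself with some space to spare. That space is used to measure the keys and enlarge the description in place. Appendices A and B give the full proof. ∎

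## 3 Consequences for Detection

**Setup.** A detector sees all the keys and an excerpt at a known position. It has *level* $\varphi$ if it accepts each fixed excerpt with probability at most $\varphi$ over the keys. This covers any text written independently of the keys.

**Corollary 3.1 (Excerpt Length).**

*(i) In the setting of Theorem 2.5(i), a detector with level $\varphi$ and power at least $1/2$ on $n$ consecutive tokens needs*
$$n\ge\frac{(1-\beta)N}{4C\xi^2}\,\log\frac1{4|\mathcal V|^{2r}\varphi}.$$

*(ii) The scheme in Theorem 2.5(iii) can be chosen with the following property. For every $n\le N$ and every interval of $n+r$ positions within $[N^A,e^{cN}]$, some detector has level and miss probability at most $e^{-n\xi^2m^2/8}+2/N$.*

The proofs are the last steps of Appendices A and B.

**Size of the Effect.** Table 1 evaluates the formula for $m^*$. At $\xi=1/2$, a window of $4N$ tokens restores nothing in the limit, while a window of $5.3N$ restores everything.

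*Table 1. The value of $h\xi^2/N$ at which $m^*$ reaches a given level.*

| | $m^*\downarrow0$ | $0.5$ | $0.9$ | $1$ |
|---|---|---|---|---|
| $\xi\to0$ | 1 | 1.05 | 1.22 | $2\log2\approx1.39$ |
| $\xi=1/2$ | 1 | 1.04 | 1.18 | 1.32 |

Theorem 2.4(ii) also applies to small ensembles. With five providers and $\xi=1/2$, five unaligned signs leave an expected residual of $3/8$. After 400 tokens, the expected residual can reach $\operatorname{Maj}_{400}(0.1)\approx0.95$.

**Limitations.** The constructions need a common public rule and the token position, although they need no shared secret. They are unbiased at each fixed context, but do not preserve the law of whole texts. The window construction uses nonexplicit tables and exhaustive decoding, and its exponent $A$ is large near the threshold. Theorem 2.5 assumes finite order, whereas Theorem 2.4 does not. We analyse only uniform averaging, and make no claim that deployed watermarks regrow.

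## 4 Related Works

**Watermarks under Ensembling.** Wu et al. (2026) prove the fixed-context bound that prompted our question. The closest later work is Li (2026). It shows that random-oracle keys do not interfere at fresh contexts, and that detecting one of $N$ mixed green-list watermarks takes order $N^2$ tokens. Its lower bound replaces one key, as does our proof of Theorem 2.4(i). It concerns evidence about one key given all the others, so it is consistent with Corollary 3.1. We allow arbitrary reuse of a key across contexts, which is what makes regrowth possible. Neither paper studies alignment through the text. Wang and Li (2026) coordinate different models through a shared key.

**Coordination through Feedback.** Feedback is known to let independent senders cooperate on a multiple-access channel (Gaarder and Wolf, 1975; Ozarow, 1984). Mudumbai et al. (2010) use it to align unknown transmitter phases, and Theorem 2.4(ii) adapts that idea. Information constraints on coordination appear in Gossner et al. (2006), and correlation under bounded recall in Peretz (2013). Using time as a free clock for a small memory goes back to Cover (1969). In our setting the only memory is a noisy window whose capacity depends on the alignment already reached. We know of no earlier form of Theorem 2.5.

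**Adaptive Selection.** Appendix A bounds selection bias by mutual information, following Russo and Zou (2016). Its concavity step is Mrs. Gerber's lemma (Wyner and Ziv, 1973). Appendix C uses the soft selection of Bassily et al. (2016) and the reduction to biased coins of Kairouz et al. (2015).

## 5 Conclusion

Independence of the keys guarantees washing for $o(N^2/\xi^2)$ tokens. On finite-order models, it guarantees washing forever if the window stays a constant factor below $N/\xi^2$. With a longer window and enough time, the ensemble's own text can coordinate the providers, and $m^*$ gives the strength they can attain. It remains open whether the same threshold can be reached without the token position.

## Impact Statement

These results identify when averaging removes a watermark from generated text. They may inform both attacks and defences. The constructions establish limits and are not ready for deployment.

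## A Proof of the Main Theorem: Upper Bounds

We use Hoeffding's (1963) inequalities in two forms.

- The average of $n$ independent zero-mean variables in $[-1,1]$ is at least $m\in[0,1]$ with probability at most $e^{-n\psi(m)}$.
- A sum of martingale differences with conditional ranges of lengths $d_k$ is at least $z\ge0$ with probability at most $\exp(-2z^2/\sum_kd_k^2)$.

**Step 1: Properties of $\psi$.** The series $\psi(m)=\sum_{k\ge1}m^{2k}/(2k(2k-1))$ gives $m^2/2\le\psi(m)\le m^2$. Define $\Psi$ on $[0,\log2]$ by $\Psi(\psi(m))=\psi(\xi m)$. For $0<m<1$,
$$\Psi'(\psi(m))=\frac{\xi\operatorname{artanh}(\xi m)}{\operatorname{artanh}m}.$$
This is the average of $\xi^{2k}$ over $k\ge1$ with weights proportional to $m^{2k-1}/(2k-1)$. Increasing $m$ moves weight towards larger $k$, so the average decreases strictly from $\xi^2$.

Hence $\Psi$ is increasing and strictly concave, with $\Psi(y)\le\xi^2y$. It follows that $\psi(\xi m)/\psi(m)$ decreases strictly from $\xi^2$. In particular, $m^*>0$ exactly when $\alpha\xi^2>1$.

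**Step 2: The information that alignment requires.** Put $y_t=\mathbb E\psi(M_t)$, and let $W$ be the last $\min(h,t-1)$ tokens before position $t$. Then $M_t=M(K,W)$ for a deterministic function $M$. For each fixed $w$, Hoeffding's inequality and a union bound give
$$\mathbb P\bigl(N\psi(M(K,w))\ge z\bigr)\le2|\mathcal V|e^{-z}.$$
So $N\psi(M(K,w))-\log(2|\mathcal V|)$ is stochastically dominated by a standard exponential variable. For $0<\lambda<1$, this yields
$$\mathbb E\,e^{\lambda N\psi(M(K,w))}\le\frac{2|\mathcal V|}{1-\lambda}.$$
Apply $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$, with $P$ the joint law of $(K,W)$ and $Q$ the product of its marginals. We obtain
$$\lambda Ny_t\le I(K;W)+\log(2|\mathcal V|)+\log\frac1{1-\lambda}.\tag{2}$$

**Step 3: The information that a block holds.** Fix $K$ and $X_{<t}$. Under $p^*$, the variable $d(v)=\bar p_N(v)/p^*(v)-1$ has mean zero and lies in $[-\xi M_t,\xi M_t]$. Bounding the convex function $(1+d)\log(1+d)$ by its chord gives $\mathrm{KL}(\bar p_N\|p^*)\le\psi(\xi M_t)$. By Jensen's inequality, the expectation of this divergence is at most $\Psi(y_t)$.

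Consider a block $X_{j:k}$. Let $Q$ draw its first $r$ tokens uniformly and any remaining tokens from $p^*$. This is well defined because the model has order $r$. We have
$$I(K;X_{j:k})\le\mathbb E\,\mathrm{KL}(P_{X_{j:k}|K}\|Q).$$
Expand the right side by the chain rule. Each of the first $r$ terms is at most $\log|\mathcal V|$. By convexity, each later term can only increase if we also condition on $X_{<j}$. Therefore
$$I(K;X_{j:k})\le r\log|\mathcal V|+\sum_{t=j}^k\Psi(y_t).\tag{3}$$

**Step 4: Combining the bounds.** Let $y=\sup_ty_t\le\log2$. By (2) and (3),
$$\lambda Ny\le h\Psi(y)+(r+1)\log(2|\mathcal V|)+\log\frac1{1-\lambda}.$$
For part (i), take $\lambda=(1+\beta)/2$ and use $h\Psi(y)\le\beta Ny$. This gives
$$y\le\frac{2C}{(1-\beta)N},\tag{4}$$
and $\mathbb EM_t^2\le2y$ finishes the proof.

For part (ii), take $\lambda=1-1/N$. Then $y\le\alpha\Psi(y)+O(\log N/N)$. Along any sequence of schemes, every limit point of $y$ satisfies $y\le\alpha\Psi(y)$, and so is at most $\psi(m^*)$. Convexity gives $\psi(\mathbb EM_t)\le y$, which proves (ii).

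**Step 5: Proof of Corollary 3.1(i).** The detector accepts with probability at least $1/2$ under the joint law of keys and excerpt. It accepts with probability at most $\varphi$ under the product of the marginals. Data processing, (3) and (4) give
$$\tfrac12\log\frac1\varphi-\log2\le r\log|\mathcal V|+\frac{2nC\xi^2}{(1-\beta)N}.$$
Rearranging proves the claim. ∎

## B Proof of the Main Theorem: Construction

We prove Theorem 2.5(iii). Throughout, $N$ is large in terms of all the constants.

**Step 1: Parameters.** Fix $\bar m\in(m,m^*)$. By Step 1 of Appendix A, $\alpha\psi(\xi\bar m)>\psi(\bar m)$. Choose $\epsilon,\gamma\in(0,1/4)$ so that
$$\alpha\,\psi((1-2\epsilon)\xi\mu)\ge(1+4\gamma)\,\psi(\mu)$$
holds at $\mu=\bar m$. By the same monotonicity, applied with $(1-2\epsilon)\xi$, it holds for all $0<\mu\le\bar m$.

Choose a constant integer $q\ge2$ so large that $\ell=\lfloor(h-r)/(q+1)\rfloor-1$ satisfies
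$$q\ell\ge\frac{1+3\gamma}{1+4\gamma}\,\alpha N.$$
Take an integer $D\ge8/\gamma$ and put $L=N^{D+4}$. Let $b_0\ge\max(4/\gamma,2/\epsilon)$ be a constant integer, to be fixed in Step 6. Let $b_1=\lfloor N\psi(\bar m)/(D\log N)\rfloor$.

For each *level* $b_0\le b\le b_1$, define $\mu_b$ and $\theta_b$ by
$$N\psi(\mu_b)=bD\log N,\qquad\theta_b=(1-2\epsilon)\xi\mu_b.$$
Both increase with $b$, and $m\le\mu_{b_1}\le\bar m$. Our choices give
$$q\ell\,\psi(\theta_b)\ge(1+3\gamma)bD\log N,\qquad(b+2)\log L\le(1+2\gamma)bD\log N.\tag{5}$$

**Step 2: Descriptions of the keys.** At level $b$, split the providers into the blocks
$$J_{b,j}=\mathbb Z\cap\bigl((j-1)N/b,\ jN/b\bigr],\qquad1\le j\le b.$$
A block of size $n$ has $n\psi(\mu_b)\le D\log N+\log2$.

A sum of $n$ uniform signs is at least $\mu n$ with probability at least $e^{-n\psi(\mu)}/(n(n+1))$. To see this, put $k=\lceil n(1+\mu)/2\rceil$. If $k-1<n/2$, the probability is at least $1/2$. Otherwise, combine $\binom nk\ge\frac1n\binom n{k-1}$ with the standard estimate $2^{-n}\binom nj\ge e^{-n\psi(2j/n-1)}/(n+1)$ at $j=k-1$.

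For our blocks and $\mu=\mu_b$, this probability is at least $N^{-D-2}/4$. Since $2^N\exp(-LN^{-D-2}/4)<1$, a random choice shows that each block $J$ has a list of $L$ words in $\{\pm1\}^J$ with the following property. Every sign vector on $J$ has inner product at least $\mu_b|J|$ with some listed word. Fix such lists.

A *level-$b$ description* is an element of $[L]^b$, giving one index per block. The *canonical* description of $s$ takes the first qualifying index in each block. Write $F=[L]^{b_1}$, and let $z^*(s)\in F$ be the canonical description at level $b_1$.

**Step 3: An automaton that enlarges a description.** Divide time into *frames*, each consisting of one *probe* token followed by $\ell$ *carrier* tokens. The text begins with $L^{b_0}$ consecutive *attempts*, one for each level-$b_0$ description, which we call its *seed*. An attempt has $q$ opening frames, then passes $b=b_0+1,\dots,b_1$, then $q$ closing frames.

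We define an automaton that reads the probe bits $Y_t$ within an attempt. Its state consists of registers with values in $[L]$ and some scratch space. Opening and closing frames leave the registers unchanged and have no scratch space.

Pass $b$ starts with $b-1$ registers and empty scratch space, and has stages $j=1,\dots,b$. Stage $j$ goes through the $L$ words listed for $J_{b,j}$. For each word and each $i\in J_{b,j}$, it spends $N^3$ frames whose probes use the unit vector $a=e_i$. The majority of these probe bits, with ties sent to $+1$, is a *vote* for the value of $s_i$.

The automaton accumulates the inner product of the votes with the current word. It remembers the first word that reaches $\mu_b|J_{b,j}|$. At the end of the stage, it writes that index into register $j$, or writes $1$ if no word qualified, and clears the scratch space. Stage $b$ creates register $b$.

All loop indices are functions of the position. The scratch space therefore holds only a vote counter, an inner product and an index. Counters saturate at their limits, so transitions are defined on every state. The number of scratch values is at most $(2N^3+1)(2N+1)(L+1)\le L^2$.

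The *level* of a state is its number of registers. In a frame where this number is $b$, there are at most $L^{b+2}$ states. In closing frames the state set is $F$.

Each state $z$ specifies a vector $w(z)\in\{-1,0,1\}^N$, obtained by placing the indexed words on their blocks. We suppress its dependence on the frame. During stage $j$ of pass $b$, registers $1,\dots,j-1$ are read at level $b$ and the others at level $b-1$. These blocks are disjoint. They miss only the integers in
$$\bigl((j-1)N/b,\ (j-1)N/(b-1)\bigr],$$
where we put zeros. There are at most $2N/b\le\epsilon N$ such integers.

As long as all votes are correct, two facts follow.

- **(F1)** Started from the canonical seed, every state $z$ of level $b$ has $\langle s,w(z)\rangle\ge(1-\epsilon)\mu_bN$.
- **(F2)** The last pass ends in $z^*(s)$, whatever registers it starts with. Moreover, $\langle s,w(z^*)\rangle\ge mN$.

**Step 4: Storing the state in the window.** Draw independent uniform signs $\chi(t,z)$ for each position $t$ and each $z$ that is a state of that frame or an element of $F$. This public table will be fixed in Step 7.

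To *play* $z$ in a frame is to use $a=\chi(t,z)w(z)$ on its carriers. A state $z$ of level $b$ *scores* in a frame if
$$\sum_{\text{carriers }t}\chi(t,z)Y_t\ge\ell\theta_b.$$

We consider two kinds of *runs* $z_{f-q},\dots,z_f$, indexed by frames. An *attempt run* lies within one attempt and follows the automaton on the observed probes, from an arbitrary first state. A *holding run* is constant and equal to an element of $F$. A run is *confirmed at $f$* if $z_k$ scored in frame $k$ for every $f-q\le k<f$.

In frame $f$, apply the first available rule, breaking ties in a fixed order.

1. If a holding run is confirmed, play its state.
2. In an opening frame, play the seed.
3. If an attempt run is confirmed, play its last state.
4. Use $a=0$ on the carriers.

During attempts, the probes follow Step 3 whichever rule applies. After the last attempt, only rules 1 and 4 remain, and probe positions are filled like carriers but are not scored.

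The rule reads only the position and the bits $Y_t$ of the previous $q$ frames. Since $(q+1)(\ell+1)+r\le h$, the scheme has window $h$.

**Step 5: Decoding errors.** Fix $s$. Call a run confirmed at $f$ *spurious* if $z_{f-1}$ was not played in frame $f-1$. Fix one kind of run, and let $b$ be the level of its first state. Levels do not decrease along a run.

Condition on all tokens and table entries before frame $k$. This determines the state played in frame $k$. It also determines $z_k$ for each choice of first state. If $z_k$ is not played, its table entries in frame $k$ are independent of that frame's tokens. It then scores with conditional probability at most $e^{-\ell\psi(\theta_b)}$.

There are two ways for a run to be spurious.

- *None of $z_{f-q},\dots,z_{f-1}$ was played.* Successive conditioning and a union bound over first states give probability at most $L^{b+2}e^{-q\ell\psi(\theta_b)}$.
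- *Some $z_k$ with $k<f-1$ was played.* Then $z_{f-1}$ is one of at most $q$ descendants of played states, all determined before frame $f-1$. This has probability at most $qe^{-\ell\psi(\theta_b)}$.

By (5), the total is at most
$$N^{-\gamma bD}+qN^{-bD/q}.\tag{6}$$
This bound does not assume that earlier frames were decoded correctly.

Call it a *miss* when a played state $z$ of level $b$ has $\langle s,w(z)\rangle\ge(1-\epsilon)\mu_bN$ and does not score. For such a state, (1) shows that the products $\chi(t,z)Y_t$ have conditional mean at least $(1-\epsilon)\xi\mu_b$. We have $\ell\ge\alpha N/(2q)$ and $\mu_b^2\ge\psi(\mu_b)$. So a miss at level $b$ in a given frame has probability at most
$$e^{-\ell\epsilon^2\xi^2\mu_b^2/2}\le N^{-\alpha\epsilon^2\xi^2bD/(4q)}.\tag{7}$$
Both (6) and (7) are at most $N^{-\kappa b}$, for a constant $\kappa>0$ that does not depend on $b_0$.

**Step 6: The good event.** Choose $b_0$ so that also $\kappa b_0\ge D+11$. An attempt has at most $2N^{D+9}$ frames. Hence all attempts end before position $N^A$, where $A=(D+4)b_0+D+11$.

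Since $b_1\log N=\Theta(N)$, there is $c>0$ with $N^{-\kappa(b_1-2)}\le e^{-2cN}$. Consider the frames that start by position $e^{cN}$, and exclude the following events.

- Some vote is wrong. By (1) and Hoeffding's inequality, this has probability at most $N^Ae^{-\xi^2N/2}$.
- There is a spurious run starting at level at least $b_1-2$, or a miss at level $b_1$. This has probability $O(e^{-cN})$.
- There is a spurious run or a miss during the attempt whose seed is canonical for $s$. This has probability $O(N^{D+9-\kappa b_0})=O(N^{-2})$.

For every $s$, the remaining *good event* has probability at least $1-1/N$.

**Step 7: Reaching and keeping alignment.** We prove three claims on the good event.

*No element of $F$ other than $z^*$ is played.* Otherwise, take the first frame $f$ in which some $z\in F\setminus\{z^*\}$ is played. It ends a confirmed run that starts at level at least $b_1-2$, so its predecessor was played in frame $f-1$. By minimality of $f$, that predecessor is not $z$. Hence $f$ is the first closing frame of an attempt, and the predecessor belongs to the last pass.

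States of that pass are played only under rule 3. Passes are longer than $q$ frames, so the runs confirming these states also start at level at least $b_1-2$ and are not spurious. Following predecessors backwards, $z$ is the result of executing the entire last pass. Then (F2) gives $z=z^*$, a contradiction.

*Once a holding run is confirmed, $z^*$ is played in every remaining frame.* A confirmed holding state was played in the preceding frame, so it is $z^*$. Rule 1 plays it again, and it scores. It is therefore confirmed in the next frame.

*A holding run is confirmed no later than the first frame after the canonical attempt.* Suppose none is confirmed earlier. We show by induction that the execution from the canonical seed is played and scores throughout that attempt. Rule 2 plays it in the opening frames, and by (F1) it scores whenever it is played. In each later frame, its last $q+1$ states form a confirmed run. Any other confirmed attempt run is not spurious, so it has the same predecessor and hence the same last state. Rule 3 therefore plays the required state. Thus $z^*$ scores in all $q$ closing frames, which confirms a holding run.

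By (1) and (F2), the good event gives $M_t\ge m$ for all $N^A\le t\le e^{cN}$. Average over $s$ and apply Markov's inequality. For at least half of the tables $\chi$, the good event has probability at least $1-2/N$. Fixing any such table proves Theorem 2.5(iii).

**Step 8: Proof of Corollary 3.1(ii).** The detector computes $Y_t$ at the last $n$ positions of the excerpt. It accepts if
$$\sum_t\chi(t,z^*(s))\,Y_t\ge n\xi m/2.$$
On the good event, every summand has conditional mean at least $\xi m$. The martingale inequality therefore bounds the miss probability by $e^{-n\xi^2m^2/8}+2/N$.

For the level, put $\pi_z=\mathbb P(z^*(s)=z)$. By (F2),
$$\pi_z\le\mathbb P(\langle s,w(z)\rangle\ge mN)\le e^{-N\psi(m)}.$$
For fixed positions and fixed bits $y\in\{\pm1\}^n$, the acceptance probability over $s$ is
$$\sum_{z\in F}\pi_z\,\mathbf 1\Bigl\{\sum_t\chi(t,z)y_t\ge n\xi m/2\Bigr\}.$$
Under the random table, these indicators are independent, each with mean at most $e^{-n\xi^2m^2/8}$. Since $\sum_z\pi_z^2\le e^{-N\psi(m)}$, the sum exceeds its mean by $1/N$ with probability at most $\exp(-2e^{N\psi(m)}/N^2)$.

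There are at most $e^{cN}N2^N$ choices of positions and bits. So a fraction $1-o(1)$ of tables give the claimed level for all of them, and one of these tables also satisfies Step 7. ∎

## C Proof of Theorem 2.4

**Step 1: Softening the maximum.** For $j=(v,\sigma)\in\mathcal V\times\{\pm1\}$, put $d_i(j)=\sigma u_i(v,X_{\le t})$ and $S(j)=\sum_id_i(j)$. Then $NM_{t+1}=\max_jS(j)$.

For $\lambda>0$, define distributions $\pi\propto e^{\lambda S}$ and $\pi^{(i)}\propto e^{\lambda(S-d_i)}$. With $H$ denoting entropy,
$$\lambda\,\mathbb E_\pi S=\log\sum_je^{\lambda S(j)}-H(\pi)\ge\lambda NM_{t+1}-\log(2|\mathcal V|).$$
Let $f_i=\mathbb E_{\pi^{(i)}}d_i\in[-1,1]$. Under the tilt of $\pi^{(i)}$ by $e^{zd_i}$, the mean of $d_i$ has derivative in $z$ equal to its variance, which is at most $1$. Hence $\mathbb E_\pi d_i\le f_i+\lambda$. Taking $\lambda=\sqrt{\log(2|\mathcal V|)/N}$ gives
$$M_{t+1}\le\frac1N\sum_if_i+2\sqrt{\frac{\log(2|\mathcal V|)}N}.\tag{8}$$

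**Step 2: Removing one watermark.** Put $\epsilon=\xi/((1-\xi)N)$. We may assume $\epsilon<1$, since otherwise part (i) is trivial.

Consider the modified process that generates text with $p^*$ in place of $p_i$. In that process, $K_i$ is independent of the text and the other keys jointly. The latter determine $\pi^{(i)}$, so $f_i$ has mean zero by Assumption 2.1(c).

Given the keys and a context, let $P$ and $Q$ be the next-token laws of the original and modified processes. Then $|P-Q|\le\xi p^*/N\le\epsilon Q$. So $R_\pm=Q\pm(P-Q)/\epsilon$ are probability distributions, and
$$Q=\tfrac12R_++\tfrac12R_-,\qquad P=\tfrac{1+\epsilon}2R_++\tfrac{1-\epsilon}2R_-.$$
Draw independent signs $B_1,\dots,B_t$, independently of the keys, and sample token $k$ from $R_{B_k}$. Signs of mean $0$ give the modified process, and signs of mean $\epsilon$ give the original one. The function $\phi(b)=\mathbb E[f_i\mid B=b]\in[-1,1]$ is the same in both cases. It has mean zero under uniform $b$.

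**Step 3: Majority is extremal.** The likelihood ratio of the signs is $\Lambda(b)=\prod_k(1+\epsilon b_k)$. With $\Lambda_0=(1-\epsilon^2)^{t/2}$, the difference $\Lambda(b)-\Lambda_0$ has the sign of $\sum_kb_k$. Thus
$$\Bigl(\operatorname{sgn}\sum_kb_k-\phi(b)\Bigr)\bigl(\Lambda(b)-\Lambda_0\bigr)\ge0.$$
Averaging over uniform $b$ gives $\mathbb Ef_i\le\operatorname{Maj}_t(\epsilon)$ in the original process. Together with (8), this proves (i).

**Step 4: The matching scheme.** Draw independent uniform signs $\chi_{i,k}$. At positions $k\le t$, use $a_i=\chi_{i,k}$. At all later positions, use
$$a_i=\operatorname{sgn}\sum_{k\le t}\chi_{i,k}Y_k.$$
Given $s$, the pairs $(\chi_{\cdot,k},Y_k)$ are independent over $k\le t$. By (1), the sign $s_i\chi_{i,k}Y_k$ has mean $\xi/N$. Therefore $\mathbb E\langle s,a\rangle/N=\operatorname{Maj}_t(\xi/N)$ after position $t$. Some fixed table attains at least this average, which proves (ii). ∎

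## D Extensions to Unbalanced Models and Logit Perturbations

**Proposition D.1.** *Suppose $\max_vp^*(v|x)\le1-\rho$ for every $x$, where $\rho>0$. Without balance, Theorem 2.4(ii) holds with lower bound $\rho\operatorname{Maj}_t(\rho\xi/N)$, and Theorem 2.5(iii) holds for $0<m<\rho\,m^*(\alpha,\rho\xi)$. In both cases the scheme has one-bit keys and satisfies Assumption 2.1.*

The critical window thus lies between $N/\xi^2$ and $N/(\rho\xi)^2$.

*Proof.* Lay the tokens along $[0,1]$ as intervals of lengths $p^*(v|x)$. Let $g_x(v)$ be the average of $\operatorname{sgn}(z-1/2)$ over the interval of $v$. Then $g_x$ has mean zero under $p^*$. At most one interval straddles $1/2$, so $\sigma_x^2=\sum_vp^*(v|x)g_x(v)^2\ge\rho$. Set
$$u_i(v,x)=\rho\,s_ia_i(x)\,g_x(v)/\sigma_x^2,\qquad Y_t=\operatorname{sgn}\bigl(g_{X_{<t}}(X_t)-U_t\bigr),$$
where the $U_t$ are independent and uniform on $[-1,1]$ and are added to the public table.

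Averaging over $U_t$, the bit $Y_t$ has conditional mean $\rho\xi\langle s,a\rangle/N$. Since $\sigma_x^2\le\max_v|g_x(v)|$, we also have $M_t\ge\rho|\langle s,a\rangle|/N$. Both constructions use the model only through (1), so they apply with $\rho\xi$ in place of $\xi$. The $U_t$ are fixed together with the rest of the table. ∎

**Proposition D.2.** *Suppose instead, as in Wu et al., that $p_i\propto p^*e^{\delta_i}$. Here the functions $\delta_i$ are independent and have mean zero, with $|\delta_i|\le\xi\le1$ and $\mathbb E\operatorname{Var}_{p^*}(\delta_i)\le\eta^2$ at every context. Then*
$$\mathbb E\bigl\|\bar p_N(\cdot|X_{\le t})-p^*(\cdot|X_{\le t})\bigr\|_\infty\lesssim\xi\sqrt{\frac{\log(2|\mathcal V|)}N}+\frac{\xi^2\sqrt t}N+\eta^2.$$

*Proof.* Let $\tilde p_i=\mathbb Ep_i$ at each fixed context. Wu et al. (2026, Appendix A, Step 4) show that $\|\tilde p_i-p^*\|_\infty=O(\eta^2)$.

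Both $p_i/p^*$ and $\tilde p_i/p^*$ lie in $[e^{-2\xi},e^{2\xi}]$. With $\xi'=e^{2\xi}-e^{-2\xi}$, the functions $u_i=(p_i-\tilde p_i)/(\xi'p^*)$ are therefore independent, centred and bounded by $1$.

Repeat Steps 1–3 of Appendix C, using $\tilde p_i$ in the modified process and $\epsilon=e^{2\xi}\xi'/N$. For $\epsilon<1$, Cauchy–Schwarz gives $\operatorname{Maj}_t(\epsilon)\le\sqrt{(1+\epsilon^2)^t-1}$. Together with $\operatorname{Maj}_t\le1$, this shows $\operatorname{Maj}_t(\epsilon)=O(\epsilon\sqrt t)$. Multiply the resulting bound on $\mathbb EM_{t+1}$ by $\xi'=O(\xi)$ and add the bias $O(\eta^2)$. ∎
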